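# Bounded Leakage Is Differential Privacy up to a Few Edits

Claude

*Autonomous unpublished manuscript*

**Abstract**

Ligett, Peale and Reingold raised the question of what protection remains when a differentially private release is accompanied by non-private leakage. We answer it with a simulation theorem. Let the database be drawn from any prior over a finite data universe, and let the leakage be any $\ell$-bit function of the database and of the coins of an $(\epsilon,\delta)$-differentially private mechanism. For every $\eta>0$, the output and the leakage together are then exactly the output of an $(\epsilon+\eta,\delta)$-differentially private mechanism on a second database. This database has the same distribution as the true one and differs from it in $O(\ell/\eta)$ records in expectation. The bound does not depend on the size of the database, and in general it is optimal up to a constant. The simulating mechanism depends on the prior, and we show that it must.

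We also let the leakage select the mechanism. For fixed small privacy parameters, the number of edited records is then linear in $\ell$ for pure differential privacy (with $\epsilon$ doubled). It is quadratic, up to logarithms, for one Gaussian mechanism with fresh noise, and it can be superpolynomial for concentrated differential privacy. The pure version of our notion composes adaptively. We apply the results to census invariants and to studies with dependent participation.

**2012 ACM Subject Classification** Theory of computation → Theory of database privacy and security

**Keywords and phrases** differential privacy, leakage, simulation, invariants, optimal transport

## 1 Introduction and Related Work

Much of the value of differential privacy [10] lies in what is known to follow from it. It limits hypothesis tests about an individual, changes in a Bayesian observer's beliefs, and reconstruction of the data (see [14]). These conclusions assume that everything published about the database is private. A single exact count violates that assumption, and so can a single bit about the mechanism's coins.

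Ligett, Peale and Reingold [16] introduced *bounded-leakage differential privacy* (blDP) to reason about such releases. Their definition imposes the usual inequality on neighboring databases after conditioning on the leaked value. As they observe, this condition can be empty: if the parity of the database is leaked, then a mechanism that publishes everything satisfies it. They also show that leakage of a mechanism's coins can destroy its privacy. It has thus remained unclear which consequences of differential privacy survive a small but otherwise arbitrary leak.

In this work, we show that the effect of a short leak can be absorbed by a few records. Under any prior, the observer's whole view is a differentially private function of a database that has the same distribution as the true one and nearly coincides with it. We are guided by the two applications proposed in [16].

#### Application: 2020 Census

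The 2020 US Census combined private measurements with exact *invariants*, such as state populations [1]. The joint release is not differentially private. One response is to compare only databases that share the same invariants [5, 12]. This describes what the measurements add to the invariants, but leaves out the harm done by the invariants themselves. We would like to account for both.

#### Application: Big-World Privacy

Suppose that many private studies are run and each person joins few of them. The bound of [16] assumes that people are selected independently of one another. Some restriction is needed, since a researcher could reveal one person's secret by choosing to recruit either basketball players or toddlers. That choice, however, conveys only one bit. We would like a guarantee that allows arbitrary dependence and charges for the information it carries.

#### Our Contributions

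We define *differential privacy up to $k$ edits* (Section 2). For every prior, the definition asks for a database $X'$ with the same distribution as the true database $X$, at expected Hamming distance at most $k$, such that the release is a differentially private function of $X'$. The data universe is finite throughout.

Our main result (Theorem 6) concerns any mechanism and any $\ell$-bit function of its input and coins. The leakage can be replaced by one additional $\eta$-differentially private query, at a cost of at most $(2\ln 2)\ell/\eta$ edits. The original mechanism is unchanged, so the result applies equally to pure, approximate and concentrated differential privacy. The number of edits can also be given exponential tails.

We then allow the leakage to select the mechanism (Section 3.3). The table lists the costs for $\ell\ge1$ and finite outputs.

| Mechanism selected by the leakage | Privacy of the simulator | Expected edits |
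|---|---|---|
| $\epsilon$-DP, with coins visible to the leakage | $(2\epsilon+\eta)$-DP | $O(\ell/\eta)$ |
| Gaussian, sensitivity $\mu\le1$, fresh unit noise | $O(\mu^2)$-zCDP | $O(\ell^2/\mu)$ |
| Arbitrary $\rho$-zCDP, $\rho\le1$ | $(1/32)$-zCDP | can be $\Omega(n)$ with $\ell=O(\log^2 n/\rho)$ |

The linear bound is optimal, and the quadratic dependence on $\ell$ is optimal up to logarithms (Section 5). The order of quantifiers is also forced. If the private query must be fixed before the prior, one leaked bit can cost $\Omega(\sqrt n)$ edits.

The pure version of the notion composes adaptively, with a constant-factor loss that is paid only once (Theorem 13). For short leakage it also follows from the distance-scaled strengthening of blDP whose study was proposed in [16] (Theorem 10).

Finally (Section 6), we treat the two applications. Exact integer statistics of bounded sensitivity cost a number of edits that is independent of the population size. Dependent recruitment costs a number proportional to the entropy of the study designs. Proofs appear in the appendices.

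#### Additional Related Work

Pufferfish [15] and coupled-worlds privacy [3] also state guarantees relative to priors. They protect every designated secret, which arbitrary leakage makes impossible. Max-information [9] treats private mechanisms and short outputs together, but its bounds grow with the size of the database. Rogers et al. [22] showed that a short output followed by an approximately private mechanism can reveal the entire database. Theorem 16 adapts their use of error-correcting codes.

For independent records, Marton's inequality [18] gives a database $X'$ that is independent of an $\ell$-bit leak, at a cost of $O(\sqrt{n\ell})$ edits. Presampling [6, 24] trades leakage about a uniform database for a few fixed records, against tests that read few records. Our bound has no dependence on $n$, holds for every prior, and is an equality of distributions.

Several of our ingredients are known. The exponential mechanism [20] has been used to privatize low-communication protocols [19] and arises as a rate-distortion optimizer [21]. Those results concern the utility of a new mechanism, whereas ours reinterprets a given release. Dupuis and Mao [8] studied the infimal convolution of relative entropy and transport cost for a pair of measures, whose optimizer is a Lipschitz exponential tilt. Theorem 4 can be read as a version for channels that preserves the input distribution exactly, which is what permits conditioning and composition. Our use of minimax follows the leakage simulation lemma of cryptography [13]. The tail bounds use the inverse sensitivity mechanism [2], a shift in the spirit of [11], and reweighting related to private selection [17].

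## 2 Model

Databases are elements of $\mathcal X^n$, where $\mathcal X$ is finite. We write $d$ for Hamming distance, and $x\sim x'$ when $d(x,x')=1$. A mechanism $M(x,r)$ uses coins $r$ that are independent of the database, and $M(y\mid x)$ denotes its output probability. A *leakage function* $P(x,r)$ may read the same coins. It leaks $\ell$ bits if it takes at most $2^\ell$ values. Output sets are finite unless we say otherwise. Entropy $H$, mutual information $I$ and relative entropy $\mathrm{KL}$ are measured in nats.

▶ **Definition 1** (DP [10] and zCDP [4]). *A mechanism $M$ is $(\epsilon,\delta)$-DP if $M(S\mid x)\le e^\epsilon M(S\mid x')+\delta$ for all $x\sim x'$ and all sets $S$. We omit $\delta$ when it is zero. It is $\rho$-zCDP if, for all $x\sim x'$ and $t>0$,*
$$\mathbb E_{y\sim M(x)}\left[\left(\frac{M(y\mid x)}{M(y\mid x')}\right)^t\right]\le e^{\rho t(t+1)}.$$

We use the following standard facts [4]. Privacy parameters add under adaptive composition, and $\epsilon$-DP implies $(\epsilon^2/2)$-zCDP. Adding $\mathcal N(0,sI)$ to a query of $\ell_2$-sensitivity $\mu$ is $(\mu^2/2s)$-zCDP.

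A *prior* is any distribution $\pi$ on $\mathcal X^n$. It may describe correlated records, and it may incorporate any side information that the observer already has.

▶ **Definition 2** (DP up to edits). *Let $X\sim\pi$, and let $Y$ be jointly distributed with $X$. A mechanism $Q$* simulates $Y$ with $k$ edits *if $(X,Y)$ can be coupled with a database $X'$ so that*
$$\Pr[X'=x,\ Y=y]=\pi(x)\,Q(y\mid x)\quad\text{for all }x,y,\qquad\text{and}\qquad \mathbb E\,d(X,X')\le k.$$
*A mechanism $T$ is* $(\epsilon,\delta)$-DP up to $k$ edits *if, for every prior, some $(\epsilon,\delta)$-DP mechanism simulates $T(X)$ with $k$ edits.*

The simulator must be private on all of $\mathcal X^n$, including databases outside the support of the prior. The release $Y$ is never altered.

▶ **Example 3** (parity). Let $X$ be uniform on $\{\pm1\}^n$ and let $Y$ be its parity. Obtain $X'$ by resampling the first record. Then $X'$ is uniform and independent of $Y$, so a fair coin simulates $Y$ with $1/2$ an edit.

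The definition makes no promise to a named individual, since the leakage might simply be her record. It also promises no more than differential privacy itself does under the same prior. It says that, apart from a few records, the observer faces the situation that an ordinary private release would have produced.

## 3 The Relationship Between Bounded Leakage and DP

### 3.1 When Is a Release Close to DP?

A release might be close to a private one in relative entropy, or in the sense of Definition 2. Our basic tool converts the first kind of closeness into the second.

▶ **Theorem 4** (from information to edits). *Let $X$ have any prior, let $Y=T(X)$, and let $R$ be an $\epsilon$-DP mechanism with*
$$K:=\mathbb E\ln\frac{T(Y\mid X)}{R(Y\mid X)}<\infty.$$
*For every $\eta>0$, some $(2\epsilon+\eta)$-DP mechanism simulates $Y$ with $2K/\eta$ edits. In particular, every $Y$ with finite range has an $\eta$-DP simulator with $2I(X;Y)/\eta$ edits.*

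To find the simulator, we consider all exponential mechanisms with base measure $R$ and choose the one under which the real release has the largest expected log-likelihood. Optimality implies that no Lipschitz statistic separates the real experiment from the fitted one by more than $2K/\eta$. Transport duality then supplies the coupling.

There is a converse, which loses a logarithmic factor.

▶ **Proposition 5.** *If an $\epsilon$-DP mechanism $Q$ simulates $Y=T(X)$ with $k$ edits, where $0<k\le n$, then*
$$\mathbb E\ln\frac{T(Y\mid X)}{Q(Y\mid X)}\le k\left(\epsilon+\ln\frac{en|\mathcal X|}{k}\right).$$

### 3.2 When Does DP Survive Leakage?

We now take a mechanism and a leakage function that share their coins, as in [16]. No independence between them is assumed.

▶ **Theorem 6** (main theorem). *Let $M$ have a countable output set and let $P$ take at most $N$ values. Let $X$ have any prior, and put $Z=M(X,r)$ and $O=P(X,r)$. Fix $\eta>0$.*

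*(a) There are $\eta$-DP mechanisms $Q_z$ such that the mechanism "draw $z$ from $M(x)$, draw $o$ from $Q_z(x)$, and output $(z,o)$" simulates $(Z,O)$ with*
$$\frac{2\,I(X;O\mid Z)}{\eta}\le\frac{2\ln N}{\eta}\quad\text{edits.}$$

*(b) There is a simulator of the same form whose coupling satisfies $\mathbb E\,e^{\eta\, d(X,X')/8}\le\sqrt N$. Hence, for every $\beta\in(0,1)$,*
$$\Pr\left[d(X,X')\ge\frac{4\ln N+8\ln(1/\beta)}{\eta}\right]\le\beta.$$

*Both simulators are $(\epsilon+\eta,\delta)$-DP if $M$ is $(\epsilon,\delta)$-DP, and $(\rho+\eta^2/2)$-zCDP if $M$ is $\rho$-zCDP.*

The proof simulates the leakage under the posterior given $Z$. The edits preserve that posterior exactly, so $Z$ remains an honest output of $M$ on the edited database.

### 3.3 What if the Leakage Selects the Mechanism?

Let $\{M_o\}$ be mechanisms indexed by the values of $P$. The *selected release* is
$$\big(O,\ M_O(X,r)\big),\qquad O=P(X,r).$$
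This form covers interactions in which leaks and private queries alternate. The string $o$ lists all leaked values, and $M_o$ runs the interaction with those values hard-wired. The leakage may even read coins that have not yet been used.

▶ **Theorem 7** (pure DP). *Suppose that every $M_o$ is $\epsilon$-DP. For every prior and every $\eta>0$, the selected release has a $(2\epsilon+\eta)$-DP simulator with $2H(O)/\eta$ edits.*

For approximate DP, the attack of [22] shows that $\delta$ must be small in terms of the leakage. The next result handles that regime, at the price of a small probability that the coupling fails. It also gives a high-probability form of Theorem 7.

▶ **Theorem 8** (approximate DP). *Let $0<\epsilon\le1$ and $0<\beta\le1/2$. Suppose that $P$ takes $N$ values, and put $m=\lceil\epsilon^{-1}\ln(N/\beta^2)\rceil$. Suppose that every $M_o$ is $(\epsilon,\delta)$-DP with $\delta\le\beta^3/(3N^2m)$, and let $Y$ be the selected release. For every prior $\pi$ there is a $(7\epsilon,3N^2\delta/\beta^3)$-DP mechanism $Q$, and a coupling of $(X,Y)$ with $X'\sim\pi$ and $Y'\sim Q(X')$, such that*
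$$\Pr[Y=Y'\text{ and }d(X,X')\le2m]\ge1-3\beta.$$

The Gaussian mechanism admits a bound without this restriction on the amount of leakage.

▶ **Theorem 9** (Gaussian mechanism). *Let $P$ take at most $N$ values, and let each $f_o:\mathcal X^n\to\mathbb R^p$ have $\ell_2$-sensitivity at most $\mu$. Let $G\sim\mathcal N(0,I)$ be independent of $(X,O)$, and let $Y$ be any measurable function of $(O,f_O(X)+G)$ with finite range. For every prior, $\eta>0$ and $\theta\in(0,1)$, the release $Y$ has a $\big(\frac{\mu^2}{2(1-\theta)}+\eta^2\big)$-zCDP simulator with*
$$L+\frac{\mu^2L^2}{\theta\eta}\quad\text{edits,}\qquad\text{where }L=\frac{8+4\ln N}{\eta}.$$

### 3.4 When Does blDP Imply DP up to Edits?

The parity example in the Introduction shows that blDP alone is not enough. Remark 19 of [16] suggests a stronger definition, which we formalize as follows. The pair $(M,P)$ is *$\epsilon$-scaled blDP* if
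$$\Pr[M(x,r)=z\mid P(x,r)=o]\le e^{\epsilon\, d(x,x')}\Pr[M(x',r)=z\mid P(x',r)=o]$$
for all $x,x',o,z$ for which both conditioning events have positive probability. Here $M$ need not be DP.

▶ **Theorem 10.** *If $(M,P)$ is $\epsilon$-scaled blDP, then for every prior and every $\eta>0$, the release $(O,M(X,r))$ has a $(4\epsilon+\eta)$-DP simulator with $2I(X;O)/\eta$ edits.*

## 4 Properties

### 4.1 Post-Processing

Applying a map to the release leaves the two databases untouched, which gives the following.

▶ **Lemma 11.** *If $Q$ simulates $Y$ with $k$ edits and $g$ is a randomized map with fresh coins, then $g\circ Q$ simulates $g(Y)$ with $k$ edits.*

### 4.2 Individual and Group Privacy

The edits act as an additive error that is shared by the whole population.

▶ **Proposition 12.** *Suppose that an $(\epsilon,\delta)$-DP mechanism $Q$ simulates $Y$ with $k$ edits. There are $\delta_1,\dots,\delta_n\ge0$ with $\sum_i\delta_i\le k$ for which the following hold.*

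*(a) For every group $J\subseteq[n]$, the laws of $(X_J,Y)$ and $(X_J,Q(X))$ are within total variation distance $\sum_{i\in J}\delta_i$.*

*(b) If the records are independent and $\tilde Y$ is an independent copy of $Y$, then for every $i$ and $S$,*
$$\Pr[(X_i,Y)\in S]\le e^\epsilon\Pr[(X_i,\tilde Y)\in S]+\delta+\delta_i.$$

*If permuting the records preserves the law of $(X,Y)$, then the simulator can be chosen so that every $\delta_i\le k/n$.*

Thus any bound on an attacker's success probability that holds for all $(\epsilon,\delta)$-DP mechanisms under a given prior transfers to $Y$. The errors for the $n$ individuals sum to at most $k$.

### 4.3 Composition

Different releases may be simulated on different edited databases, so composition is not immediate. Theorem 4 lets us reconcile these databases.

▶ **Theorem 13** (adaptive composition). *Run $m$ mechanisms on the same database with fresh coins, choosing each on the basis of the earlier outputs. Suppose that, for every history, the $j$th is $\epsilon_j$-DP up to $k_j$ edits. Put $\epsilon=\sum_j\epsilon_j$ and $k=\sum_jk_j$. For every $\eta>0$, the transcript is $(2\epsilon+\eta)$-DP up to $(1+2\epsilon/\eta)k$ edits. In particular, if $\epsilon>0$, it is $3\epsilon$-DP up to $3k$ edits.*

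## 5 Limits of Simulation

The rate $\ell/\eta$ cannot be improved, even with independent records, a trivial mechanism and an approximately private simulator.

▶ **Theorem 14.** *Let $0<\eta\le1/4$, $\delta\le\eta/2$ and $n\ge\ell/(4\eta^2)$, where $\ell$ is a positive integer. There is an $\ell$-bit function of a uniform $X\in\{\pm1\}^n$ for which every $(\eta,\delta)$-DP simulator needs at least $\ell/(20\eta)$ edits.*

One might hope for a single private query that each observer post-processes according to her own prior. This would require many more edits. The reason is the one behind reconstruction attacks [7]: a private release cannot answer most linear queries with error much smaller than $\sqrt n$.

▶ **Theorem 15.** *Let $n$ be odd, and let $U$ be any $(1/2)$-DP mechanism on $\{\pm1\}^n$. There is a prior under which every post-processing of $U$ that simulates the parity of $X$ needs at least $\sqrt n/10-1/2$ edits.*

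Finally, selection by the leakage separates the variants of differential privacy. Call a mechanism *$\tau$-stable* if its output laws on neighboring databases are within total variation distance $\tau$. By Pinsker's inequality, every $(1/32)$-zCDP mechanism is $(1/8)$-stable.

▶ **Theorem 16.** *Let $n\ge2$ and $\mu,\rho\in(0,1]$, and let $X$ be uniform on $\{\pm1\}^n$.*

*(a) A deterministic leak of $O(\sqrt n\log n/\mu)$ bits can select a Gaussian mechanism, as in Theorem 9, for which every $(1/8)$-stable simulator needs at least $n/4$ edits.*

*(b) A deterministic leak of $O(\log^2n/\rho)$ bits can select a $\rho$-zCDP mechanism that outputs $X$ with probability $1/4$, and for which every $(1/8)$-stable simulator needs at least $n/16-1/2$ edits.*

## 6 Applications

### 6.1 2020 Census: Accounting for Exact Counts

Suppose that an agency takes private measurements $M$ and also computes exact invariants $P$, where the choice of measurements does not depend on the invariants. By Lemma 11, a guarantee for the pair covers any tables or synthetic records derived from it. A count can carry $\log n$ bits, but only its low-order bits require edits, because the simulator can learn the rest privately.

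▶ **Theorem 17.** *Let $M$ have a countable output set, and let $P:\mathcal X^n\to\mathbb Z^q$ have $\ell_1$-sensitivity at most $\Delta$, where $\Delta>0$. For every prior and every $\eta>0$, the release $(M(X),P(X))$ is simulated by $M$ followed by an adaptively chosen $\eta$-DP mechanism, with*
$$\frac{4q}{\eta}\left(1+\ln\left(1+\frac{4\Delta}{\eta}\right)\right)\quad\text{edits.}$$

For the populations of the fifty states and the District of Columbia, $q=51$ and $\Delta=2$. With $\eta=1$, these invariants cost at most 653 edits among about 331 million records, whatever the observer knows beforehand. The actual Census also fixed block-level housing and group-quarters counts, which are far more numerous and are not included in this figure.

### 6.2 Big-World Privacy: Studies with Dependent Participation

Consider any finite sequence of studies. Before each study, a *design* is chosen from a finite set as an arbitrary function of the entire database and of all coins. The *history* consists of the designs chosen so far and the earlier results.

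Given the history, a person's own record determines whether she participates. Any coins she uses can be included in her record. The study replaces the records of non-participants by $\bot$ and runs an $\epsilon$-DP mechanism on $(\mathcal X\cup\{\bot\})^n$. This mechanism is chosen according to the history and has its own independent coins.

▶ **Theorem 18.** *Suppose that, for every sequence of designs and results and every value of her record, each person joins at most $t$ studies. Let $O$ be the sequence of designs. For every prior and every $\eta>0$, the transcript of all designs and results has a $(4t\epsilon+\eta)$-DP simulator with $2H(O)/\eta$ edits.*

Unlike Theorem 17 of [16], this result uses a fixed participation cap and allows a few edits. In exchange, one person's participation may depend on everyone's data through the designs. The choice between basketball players and toddlers costs at most $(2\ln2)/\eta$ edits.

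## 7 Future Directions

We do not know whether the factor of two in Theorem 7 is necessary. Our simulators come from optimization problems of exponential size, and it would be useful to identify leaks and priors that admit efficient ones. Theorems 9 and 16 also leave open how the cost grows when the leakage is followed by several adaptive rounds of Gaussian queries.

## A Missing Proofs from Section 3

We use Kantorovich–Rubinstein duality. For two distributions on a finite metric space, the least expected distance under a coupling equals the largest difference between their expectations of a 1-Lipschitz function.

**Proof of Theorem 4.** Put $\lambda=\eta/2$, and let $\mathcal Y$ be the support of $Y$. Since $K<\infty$, each $y\in\mathcal Y$ has $R(y\mid x)>0$ for some $x$. Pure DP then gives $R(y\mid x)>0$ for all $x$.

Let $\mathcal H$ be the convex set of families $h=(h_y)_{y\in\mathcal Y}$ of 1-Lipschitz functions on $(\mathcal X^n,d)$. Define
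$$C_h(x)=\sum_{y\in\mathcal Y}R(y\mid x)e^{\lambda h_y(x)},\qquad \Phi(h)=\mathbb E\big[\ln C_h(X)-\lambda h_Y(X)\big].$$

We first check that $\Phi$ attains its minimum. Adding one constant to all the $h_y$ does not change $\Phi$, so assume $\max_{x,y}h_y(x)=0$. Some $h_y$ is then at least $-n$ everywhere, so $\ln C_h\ge\ln\min_{x,\,y\in\mathcal Y}R(y\mid x)-\lambda n$. If any value $h_y(x)$ is at most $-s$, where $s\ge n$, then
$$-\mathbb E\,h_Y(X)\ge(s-n)\min_{y\in\mathcal Y}\Pr[Y=y].$$
The normalized sublevel sets of the continuous function $\Phi$ are therefore compact.

Let $h$ be a minimizer, and set
$$Q(y\mid x)=R(y\mid x)e^{\lambda h_y(x)}/C_h(x)\qquad(y\in\mathcal Y).$$
Between neighbors, the numerator and denominator each change by a factor of at most $e^{\epsilon+\lambda}$. Thus $Q$ is $(2\epsilon+\eta)$-DP.

Draw $X'\sim\pi$ and $Y'\sim Q(X')$. For $g\in\mathcal H$, put $\Lambda(g)=\mathbb E\,g_Y(X)-\mathbb E\,g_{Y'}(X')$. Minimality gives
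$$0\le\frac{\mathrm d}{\mathrm ds}\Phi\big(h+s(g-h)\big)\Big|_{s=0}=\lambda\big(\Lambda(h)-\Lambda(g)\big).\tag{1}$$
An arbitrary constant may be added to any one $g_y$, so (1) forces $\Pr[Y=y]=\Pr[Y'=y]$ for every $y$.

For each $y$, optimally couple the law of $X$ given $Y=y$ with the law of $X'$ given $Y'=y$. This yields a coupling with $Y=Y'$. By duality and (1),
$$\mathbb E\,d(X,X')=\sup_{g\in\mathcal H}\Lambda(g)=\Lambda(h).$$

It remains to bound $\Lambda(h)$. We have $\lambda h_y(x)=\ln\frac{Q(y\mid x)}{R(y\mid x)}+\ln C_h(x)$. The last term cancels in $\Lambda(h)$, because $X$ and $X'$ have the same law. Therefore
$$\lambda\Lambda(h)=K-\mathbb E_{x\sim\pi}\mathrm{KL}\big(T(x)\,\|\,Q(x)\big)-\mathbb E_{x\sim\pi}\mathrm{KL}\big(Q(x)\,\|\,R(x)\big)\le K.$$
For the final assertion, take $R(y\mid x)=\Pr[Y=y]$, so that $\epsilon=0$ and $K=I(X;Y)$. ◀

**Proof of Proposition 5.** Group privacy gives $\ln Q(Y\mid X)\ge\ln Q(Y\mid X')-\epsilon\, d(X,X')$. The quantity to be bounded is therefore at most
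$$\epsilon k+H(Y\mid X')-H(Y\mid X)\le\epsilon k+H(X\mid X').$$
Let $\delta_i=\Pr[X_i\ne X_i']$. Fano's inequality gives $H(X_i\mid X_i')\le\delta_i\ln(e|\mathcal X|/\delta_i)$. This expression is concave and increasing for $\delta_i\in[0,1]$. Summing over $i$ gives $H(X\mid X')\le k\ln(en|\mathcal X|/k)$. ◀

**Proof of Theorem 6(a).** For each $z$ of positive probability, apply the last assertion of Theorem 4 to the law of $(X,O)$ given $Z=z$. This gives an $\eta$-DP mechanism $Q_z$ and a conditional coupling with
$$\Pr[X'=x,O=o\mid Z=z]=\Pr[X=x\mid Z=z]\,Q_z(o\mid x).$$
For other $z$, let $Q_z$ be constant. Multiplying by $\Pr[Z=z]$ shows that $(X',Z,O)$ has law $\pi(x)M(z\mid x)Q_z(o\mid x)$. Averaging the edit bounds gives $2I(X;O\mid Z)/\eta$. The privacy claims follow from composition. ◀

The tail bounds use a more general duality.

▶ **Lemma 19.** *Let $(X,Y)$ take values in a finite set $\Omega=\mathcal X^n\times\mathcal Y$, with $X\sim\pi$. Let $\mathcal C$ be a nonempty compact convex set of mechanisms, and let $c:\Omega^2\to[0,\infty]$ be finite on the diagonal. For $f:\Omega\to\mathbb R$, put $f^c(\omega')=\max_\omega\{f(\omega)-c(\omega,\omega')\}$. Suppose that every $f$ admits a $Q\in\mathcal C$ with*
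$$\mathbb E\,f^c(X,Q(X))\ge\mathbb E\,f(X,Y)-B.$$
*Then for some $Q\in\mathcal C$, the laws of $(X,Y)$ and $(X,Q(X))$ have a coupling of expected cost at most $B$.*

**Proof.** Let $\Gamma$ be the set of distributions on pairs $(\omega,\omega')$ of finite cost whose second marginal is $\pi(x)Q(y\mid x)$ for some $Q\in\mathcal C$. This set is compact and convex. Consider
$$F(\gamma,f)=\mathbb E_\gamma[c(\omega,\omega')-f(\omega)]+\mathbb E\,f(X,Y),$$
which is affine in each argument. The hypothesis says that $\min_{\gamma\in\Gamma}F(\gamma,f)\le B$ for every $f$. By the minimax theorem, one $\gamma$ satisfies $F(\gamma,f)\le B$ for all $f$. Scaling $f$ shows that the first marginal of $\gamma$ is the law of $(X,Y)$. Taking $f=0$ bounds its cost. ◀

**Proof of Theorem 6(b).** Conditioning on $Z$ as in part (a), it suffices to simulate $O$ alone under an arbitrary prior. Put $a=\eta/8$. We apply Lemma 19 to the class of $\eta$-DP mechanisms, with cost $e^{a\,d(x,x')}$ when the outputs agree and infinite cost otherwise.

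Given $f$, define
$$g(u,o)=\max_x\left\{f(x,o)-\tfrac12e^{2a\,d(x,u)}\right\},$$
and fix a maximizer $o^*(u)$ of $g(u,\cdot)$ for each database $u$. For $o$ in the image of $o^*$, let $D(o,x)=\min\{d(x,u):o^*(u)=o\}$. This is 1-Lipschitz in $x$, so the mechanism $Q(o\mid x)\propto e^{-\eta D(o,x)/2}$ is $\eta$-DP.

Fix $x$ and such an $o$, and let $u$ attain $D=D(o,x)$. For every database $v$,
$$e^{a\,d(v,x)}\le\tfrac12e^{2a\,d(v,u)}+\tfrac12e^{2aD}.$$
Consequently, for every $o'$,
$$f^c(x,o)\ge g(u,o)-\tfrac12e^{2aD}\ge g(u,o')-\tfrac12e^{2aD}\ge f(x,o')-e^{2aD}.$$
Write $w_o=e^{-\eta D(o,x)/2}$. One of these weights equals 1, so Cauchy–Schwarz gives
$$\mathbb E_{o\sim Q(x)}\,e^{2aD(o,x)}=\frac{\sum_o\sqrt{w_o}}{\sum_ow_o}\le\sqrt N.$$
Lemma 19 applies with $B=\sqrt N$. Markov's inequality gives the tail bound. ◀

**Proof of Theorem 7.** Let $T$ be the selected release. The event that it outputs $(o,z)$ is contained in the event $M_o(x,r)=z$, so $T(o,z\mid x)\le M_o(z\mid x)$. The mechanism $R(o,z\mid x)=\Pr[O=o]\,M_o(z\mid x)$ is $\epsilon$-DP and has $K\le H(O)$. Apply Theorem 4. ◀

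**Proof of Theorem 8.** Let $T$ be the selected release, and put $R(o,z\mid x)=M_o(z\mid x)/N$. Then $R$ is $(\epsilon,\delta)$-DP and $T\le NR$. Set $\theta=\beta e^{-\epsilon m}/N$. The hypotheses imply
$$\theta\ge\beta^3/(3N^2),\qquad \delta/\theta\le1/m\le\epsilon,\qquad e^{-2\epsilon m}/\theta\le\beta.$$

We apply Lemma 19 to the $(7\epsilon,\delta/\theta)$-DP mechanisms. The cost is 0 when the outputs agree and the databases are within distance $2m$, and 1 otherwise. For a function $f$, write $f_j(x,y)=\max_{d(u,x)\le j}f(u,y)$.

Shift $f$ so that its maximum is 1, and let $f^+=\max(f,0)$. Then $f^c\ge(f^+)_{2m}$ and $f\le f^+$. It therefore suffices to take $f$ with values in $[0,1]$ and find a $Q$ in the class such that, for every $x$,
$$\mathbb E\,f_{2m}(x,Q(x))\ge\mathbb E\,f(x,T(x))-3\beta.\tag{2}$$

Let $v(u)$ be the largest number for which $S(u)=\{y:f_m(u,y)\ge v(u)\}$ has $R(S(u)\mid u)\ge\theta$. Put $D(y,x)=\min\{d(x,u):y\in S(u)\}$, with $\min\emptyset=\infty$. Define
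$$A_x(E)=\sum_{y\in E}R(y\mid x)e^{-2\epsilon D(y,x)},\qquad Q(E\mid x)=A_x(E)/C_x,$$
where $C_x\ge\theta$ is the total mass of $A_x$.

The weights $e^{-2\epsilon D}$ lie in $[0,1]$ and change by a factor of at most $e^{2\epsilon}$ between neighbors. Hence $A_x(E)\le e^{3\epsilon}A_{x'}(E)+\delta$ for $x\sim x'$. It follows that $C_{x'}\le(e^{3\epsilon}+\epsilon)C_x\le e^{4\epsilon}C_x$, and so $Q$ is $(7\epsilon,\delta/\theta)$-DP.

With probability at least $1-e^{-2\epsilon m}/\theta\ge1-\beta$, the output $y$ of $Q(x)$ lies in $S(u)$ for some $u$ with $d(x,u)\le m$. In that case $f_{2m}(x,y)\ge v(u)$. The set $E=\{y':f(x,y')>v(u)\}$ is contained in $\{y':f_m(u,y')>v(u)\}$, so $R(E\mid u)<\theta$. Group privacy gives
$$T(E\mid x)\le Ne^{\epsilon m}(\theta+m\delta)\le2\beta.$$
Thus $v(u)\ge\mathbb E\,f(x,T(x))-2\beta$, which proves (2). ◀

**Proof of Theorem 9.** Apply Theorem 6(b) with a constant $M$ to obtain $X'\sim\pi$ such that $O$ is an $\eta$-DP function of $X'$. Since $\ln^2$ is concave on $[e,\infty)$, Jensen's inequality gives
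$$\mathbb E\big(1+\eta\, d(X,X')/8\big)^2\le\big(1+\tfrac12\ln N\big)^2.$$
In particular, $\mathbb E\,d(X,X')^2\le L^2$.

Realize the noise as $G=G_1+G_2$, where $G_1\sim\mathcal N(0,(1-\theta)I)$ and $G_2\sim\mathcal N(0,\theta I)$ are independent of each other and of $(X,X',O)$. Put $W=f_O(X')+G_1$, which is the output of a Gaussian mechanism on $X'$. The real answer is
$$V=f_O(X)+G=W+\big(f_O(X)-f_O(X')\big)+G_2.$$
Compare its conditional law with $\mathcal N(W,\theta I)$. Together with data processing, this gives
$$I(X';Y\mid O,W)\le I(X,X';V\mid O,W)\le\frac{\mathbb E\|f_O(X)-f_O(X')\|_2^2}{2\theta}\le\frac{\mu^2L^2}{2\theta}.$$

Apply the last assertion of Theorem 4 to $(X',Y)$, conditionally on each value of $(O,W)$. The choices can be made measurably. Indeed, the admissible pairs of a mechanism and a coupling form a nonempty compact set with closed graph as a function of the finite joint law, so the Kuratowski–Ryll-Nardzewski selection theorem applies.

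We obtain $X''$ such that $(X'',O,W)$ has the law of $(X',O,W)$ and, given $(O,W)$, the release $Y$ is an $\eta$-DP function of $X''$. Moreover, $\mathbb E\,d(X',X'')\le\mu^2L^2/(\theta\eta)$. The simulator generates $O$, $W$ and $Y$ in turn and outputs $Y$. Composition gives its privacy, and the triangle inequality bounds $\mathbb E\,d(X,X'')$. ◀

**Proof of Theorem 10.** We use the extension construction of [25]. For each possible leakage value $o$, let $F_o=\{x:\Pr[P(x,r)=o]>0\}$. For $u\in F_o$, write $m_o(z\mid u)=\Pr[M(u,r)=z\mid P(u,r)=o]$. The function
$$\tilde m_o(z\mid x)=\min_{u\in F_o}e^{\epsilon\, d(x,u)}m_o(z\mid u)$$
agrees with $m_o$ on $F_o$ and changes by a factor of at most $e^\epsilon$ between neighbors. Normalizing over $z$ gives a $2\epsilon$-DP mechanism $M_o$ that still agrees with $m_o$ on $F_o$. For $R(o,z\mid x)=\Pr[O=o]M_o(z\mid x)$ we have $K=I(X;O)$. Apply Theorem 4. ◀

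## B Missing Proofs from Section 4

**Proof of Proposition 12.** Let $\delta_i=\Pr[X_i\ne X_i']$. The pair $(X_J',Y)$ has the law of $(X_J,Q(X))$, and it differs from $(X_J,Y)$ with probability at most $\sum_{i\in J}\delta_i$. This proves (a).

For (b), apply (a) with $J=\{i\}$. Then use DP to replace the $i$th input of $Q$ by a fresh sample from its marginal. The resulting output has the law of $Y$ and is independent of $X_i$.

For the last assertion, apply one uniformly random permutation to both $X$ and $X'$. The law of $(X,Y)$ is unchanged. The simulator becomes an average of permuted copies of $Q$, which is still $(\epsilon,\delta)$-DP, and all the $\delta_i$ become equal. ◀

**Proof of Theorem 13.** Fix a prior, and let $Y=(Y_1,\dots,Y_m)$ be the transcript. Starting from $X^{(m)}=X$, we construct databases backwards so that $(X^{(j)},Y_{\le j})$ has the law of $(X,Y_{\le j})$.

For each history $y_{<j}$ of positive probability, choose an $\epsilon_j$-DP simulator $Q_j$ for the $j$th mechanism under the posterior of $X$ given that history. For other histories let $Q_j$ be constant. Using fresh coins, draw $X^{(j-1)}$ from the associated coupling, conditionally on $(X^{(j)},Y_{\le j})$. Then:

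- $(X^{(j-1)},Y_{<j})$ has the law of $(X,Y_{<j})$;
- given this pair, $Y_j$ has law $Q_j(\cdot\mid X^{(j-1)},Y_{<j})$;
- $\mathbb E\,d(X^{(j)},X^{(j-1)})\le k_j$.

The database $X^{(0)}$ is generated from $(X^{(j-1)},Y_{<j})$ and fresh coins. The second property therefore persists if we also condition on $X^{(0)}$.

Let $R(y\mid x)=\prod_jQ_j(y_j\mid x,y_{<j})$, which is $\epsilon$-DP. Consider the quantity $K$ of Theorem 4 for the pair $(X^{(0)},Y)$. The chain rule, convexity of relative entropy and group privacy give
$$K\le\sum_j\mathbb E\,\mathrm{KL}\Big(Q_j(\cdot\mid X^{(j-1)},Y_{<j})\,\Big\|\,Q_j(\cdot\mid X^{(0)},Y_{<j})\Big)\le\sum_j\epsilon_j\,\mathbb E\,d(X^{(j-1)},X^{(0)})\le\epsilon k.$$
Theorem 4 gives a $(2\epsilon+\eta)$-DP simulator whose database is within expected distance $2\epsilon k/\eta$ of $X^{(0)}$. Finally, $X^{(0)}\sim\pi$ and $\mathbb E\,d(X,X^{(0)})\le k$. ◀

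## C Missing Proofs from Section 5

We use the Khinchin inequality [23]: a sum of $m$ independent uniform signs has expected absolute value at least $\sqrt{m/2}$. Also, every $(\eta,\delta)$-DP mechanism is $(\eta/2+\delta)$-stable. To see this, add the DP inequality for a set to the reverse inequality for its complement, which bounds the total variation distance by $(e^\eta-1+2\delta)/(e^\eta+1)$.

▶ **Lemma 20.** *Let $X$ be uniform on $\{\pm1\}^n$, and suppose that a $\tau$-stable mechanism simulates $Y$ with $k$ edits. For any $J\subseteq[n]$ and any functions $g_i$ with values in $[-1,1]$,*
$$2k\ge\sum_{i\in J}\mathbb E[X_ig_i(Y)]-\tau|J|.$$

**Proof.** Since $X'$ is uniform, conditioning on its other records and using stability gives $\mathbb E[X_i'g_i(Y)]\le\tau$. Also, $\sum_i|X_i-X_i'|=2d(X,X')$. ◀

**Proof of Theorem 14.** Choose an odd $m$ between $1/(16\eta^2)$ and $1/(4\eta^2)$. Leak the majorities of $\ell$ disjoint blocks of size $m$, and let $g_i$ be the majority of the block containing $i$. The simulator is $\eta$-stable. With $s=\eta\sqrt m\in[1/4,1/2]$, Lemma 20 gives
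$$2k\ge\ell\left(\sqrt{m/2}-\eta m\right)=\frac\ell\eta\left(\frac s{\sqrt2}-s^2\right)\ge\frac{\ell}{10\eta}.\qquad◀$$

**Proof of Theorem 15.** Write $\chi(x)=\prod_ix_i$ and $\epsilon=1/2$. Draw $(A,X)$ from $\{\pm1\}^n\times\{\pm1\}^n$ with probabilities
$$4^{-n}\big(1+\chi(x)\operatorname{sgn}\langle a,x\rangle\big).$$
Let $\pi_a$ be the law of $X$ given $A=a$. On the support, $Y=\chi(X)$ equals $\operatorname{sgn}\langle A,X\rangle$. Using lowercase $a,x$ for independent uniform vectors, we have
$$\mathbb E[Y\langle A,X\rangle]=\mathbb E\big[|\langle a,x\rangle|+\chi(x)\langle a,x\rangle\big]=\mathbb E|\langle a,x\rangle|\ge\sqrt{n/2}.$$

Suppose that each $\pi_a$ has a simulator that post-processes $U$, and let $\kappa_a(x)\in[-1,1]$ be its mean output on $x$. Then
$$\mathbb E[Y\langle A,X'\rangle]=\mathbb E[\kappa_a(x)\langle a,x\rangle]+\mathbb E\big[\kappa_a(x)\chi(x)|\langle a,x\rangle|\big].$$

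For the first term, let $w=\mathbb E[x\mid U(x)]$. DP gives $|w_i|\le\epsilon/2$, and $w$ is independent of $a$. The term is therefore at most $\mathbb E|\langle a,w\rangle|\le\epsilon\sqrt n/2$.

For the second term, pair $x$ with the vector obtained by flipping its first coordinate. This reverses $\chi$, changes $\kappa_a$ by at most $\epsilon$, and changes $|\langle a,x\rangle|$ by at most 2. The term is therefore at most $\epsilon\sqrt n/2+1$.

It follows that $2\,\mathbb E\,d(X,X')\ge\sqrt{n/2}-\sqrt n/2-1\ge\sqrt n/5-1$. So the simulators cannot all use fewer than $\sqrt n/10-1/2$ edits. ◀

**Proof of Theorem 16.** For a positive integer $D$, greedily color the cube with at most $(n+1)^D$ colors so that distinct points of the same color are more than $D$ apart. The leakage is the color of $X$. Let $F_o$ be the class of color $o$.

*(a)* Put $b=\lceil\sqrt n/\mu\rceil$ and $D=2b$, and define
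$$f_o(x)=\frac\mu{\sqrt n}\sum_{c\in F_o}\max\{b-d(x,c),0\}\,c.$$
For any two neighbors, at most one $c$ contributes at either of them. The sensitivity is thus at most $\mu$. For $x\in F_o$, we have $f_o(x)=(\mu b/\sqrt n)x$, where $\mu b/\sqrt n\ge1$. Let $Y$ be the vector of signs of $f_O(X)+G$. Then $\mathbb E[X_iY_i]\ge\Pr[|G_i|\le1]>0.68$, and Lemma 20 gives $k\ge n/4$.

*(b)* Put $\gamma=\rho/64$ and $D=\lceil4\ln(2n)/\gamma\rceil$. At most one point of $F_o$ lies within distance $D/2$ of a given $x$. For $j>D/2$, there are at most $n^j$ points at distance $j$, and $n^je^{-\gamma j^2/2}\le2^{-j}$. Hence
$$\sum_{c\in F_o}e^{-\gamma d(x,c)^2/2}\le2.\tag{3}$$
Let $M_o(x)$ output each $c\in F_o$ with probability $\frac14e^{-\gamma d(x,c)^2}$, and $\bot$ otherwise. By (3), the output $\bot$ has probability at least $1/2$. If $x\in F_o$, the output is $x$ with probability $1/4$.

To check privacy, fix $x\sim x'$. Let $\xi(y)=\ln\frac{M_o(y\mid x)}{M_o(y\mid x')}$ and $\sigma^2=16\gamma\le1$. For $c\in F_o$ we have $|\xi(c)|\le\gamma(2d(x,c)+1)$, and so
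$$\xi(c)^2/\sigma^2\le\gamma d(x,c)^2/2+\gamma/8.$$
With $j=\min\{d(x,c),d(x',c)\}$, the two probabilities of $c$ differ by at most
$$\tfrac14\gamma(2j+1)e^{-\gamma j^2}\le\tfrac12\sqrt\gamma\,e^{-\gamma j^2/2}.$$
By (3) at $x$ and at $x'$, these differences sum to at most $2\sqrt\gamma$. Hence $|\xi(\bot)|\le4\sqrt\gamma=\sigma$. Taking expectations under $M_o(x)$ and using (3) again,
$$\mathbb E\,e^{\xi^2/\sigma^2}\le e+\tfrac12e^{\gamma/8}\le\tfrac72.$$

The inequalities $\xi^2\le\sigma^2e^{\xi^2/(2\sigma^2)}$ and $t|\xi|\le t^2\sigma^2/2+\xi^2/(2\sigma^2)$ now give
$$\mathbb E[\xi^2e^{t|\xi|}]\le\tfrac72\sigma^2e^{t^2\sigma^2/2}\qquad(t>0).$$
Since $\mathbb E\,e^{-\xi}=1$, we also have $\mathbb E\,\xi\le\frac12\mathbb E[\xi^2e^{|\xi|}]\le\frac72\sigma^2$. Taylor's theorem yields
$$\mathbb E\,e^{t\xi}\le1+t\,\mathbb E\,\xi+\tfrac{t^2}2\mathbb E[\xi^2e^{t|\xi|}]\le e^{t^2\sigma^2/2}\left(1+\tfrac72\sigma^2t(t+1)\right)\le e^{4\sigma^2t(t+1)}.$$
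As $4\sigma^2=\rho$, the mechanism is $\rho$-zCDP.

Finally, let $g_i(c)=c_i$ and $g_i(\bot)=0$. For $x\in F_o$,
$$\sum_i\mathbb E[x_ig_i(M_o(x))]=\sum_{c\in F_o}M_o(c\mid x)\big(n-2d(x,c)\big)\ge\frac n4-\frac12\sum_{j\ge1}j2^{-j}=\frac n4-1.$$
Lemma 20 gives $k\ge n/16-1/2$. ◀

## D Additional Details on the Applications

**Proof of Theorem 17.** Put $s=\eta/(2\Delta)$. Let $G\in\mathbb Z^q$ be fresh noise with independent coordinates satisfying $\Pr[G_j=g]\propto e^{-s|g|}$. Then $W=P(X)+G$ is an $(\eta/2)$-DP release. The normalizing constant of each coordinate is $1+2/(e^s-1)\le1+2/s$, and $\mathbb E|G_j|=1/\sinh s\le1/s$. Therefore
$$I\big(X;P(X)\mid M(X),W\big)\le H(P(X)\mid W)\le H(G)\le q\big(1+\ln(1+2/s)\big).$$
Apply Theorem 6(a) to the mechanism $(M,W)$ with parameter $\eta/2$, and discard $W$ using Lemma 11. The two steps that follow $M$ are together $\eta$-DP. ◀

**Proof of Theorem 18.** For a fixed sequence $o$ of designs, let $M_o$ run all the studies with those designs. The probability of a given sequence of results is a product with one factor per study.

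Let $x\sim x'$ differ in record $i$. For fixed designs and results, every other person participates in the same studies under both databases. A factor can thus change only if $i$ joins that study under $x$ or under $x'$. At most $2t$ factors change, each by a ratio of at most $e^\epsilon$, so $M_o$ is $2t\epsilon$-DP.

The real transcript is the selected release $(O,M_O(X,r))$, and Theorem 7 completes the proof. ◀
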